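# Optimal Service Placement at the Network Edge Is PSPACE-Hard, Even with a Single Slot

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the service placement model of Xiong, Singh and Li. An edge server hosts $K$ of $N$ services, all waiting requests for a hosted service are served in parallel, and the goal is to minimize average latency. They propose the Whittle index policy and algorithms that learn it. We ask how close to the optimum any efficient policy can come. Our instances have $K=1$, total load at most $1/100$, and rates that are ratios of integers no larger than $N^4$. On these instances, computing an optimal placement is PSPACE-hard.

The hardness extends to approximation and learning. Unless PSPACE = BPP, there is no $\delta>0$ for which a polynomial-time stationary policy is always within a factor $1+N^{-\delta}$ of optimal. Under the same assumption, no polynomial-time learner has regret $\mathrm{poly}(N)\,T^{1-\delta}$ against the optimal policy in continuous time without resets, even if it is told the rates. Conversely, polynomial space suffices for a factor $1+2^{-N}$ on the same instances.

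**Index Terms**—Service placement, network edge, Markov decision process, restless bandits, computational complexity

## I. Introduction

An edge server can store only a few of the services that its customers request. Its operator must therefore keep deciding which services to host and which customers to leave waiting. Xiong, Singh and Li [1] model this decision as a Markov decision process (MDP) with one queue per service. They derive Whittle indices [2] for it, appeal to the asymptotic optimality of the index policy [3], [4], and design learning algorithms with that policy as the benchmark.

They give two reasons for not aiming at the optimal policy: the state space is exponentially large, and general restless bandits are PSPACE-hard [5]. Neither shows that this particular model is hard. The reduction in [5] designs the transitions of each bandit freely, whereas a service is described by just two numbers. Moreover, if a hosted service delivered one request at a time, the one-slot problem would have the same state space and would be solved exactly by the $c\mu$ rule [6]. This leads to our question: *Can a better efficient policy, or a better learning algorithm, reach the optimal latency?*

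### Main Results

We give a negative answer under standard complexity assumptions, already for one slot, light load and polynomially bounded rates.

- Computing an optimal placement is PSPACE-hard (Theorem 1).
- A polynomial-time stationary policy within a factor $1+N^{-\delta}$ of optimal would give PSPACE = BPP (Theorem 2).
- So would a polynomial-time learner with regret $\mathrm{poly}(N)\,T^{1-\delta}$ against the optimal policy, in continuous time without resets (Theorem 3).

A matching polynomial-space upper bound is given in Proposition 4.

The construction exploits parallel delivery, the feature that separates the model of [1] from a classical queue. A service with frequent, short requests can save slot time by letting its queue grow. Its best trade-off is a concave piecewise linear function of the current value of slot time. We show that a population of such services can reproduce *any* bounded function of that value on a grid, up to a quadratic term that can be cancelled. This lets us program the order in which slower services should be hosted, and we program a game against nature. One further service makes every near-optimal policy start this game often.

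Section II describes the model and Section III constructs the instances. Section IV states the main results, which are proved in Section V. Section VI discusses related work and Section VII concludes. Supporting proofs are in the Appendix.

## II. System Model

We use the model of [1] with capacity $K=1$. Requests for service $i$ arrive as a Poisson process of rate $\lambda_i$, and $S_i(t)$ of them are outstanding at time $t$. If service $a$ is placed, its requests depart at total rate $\mu_aS_a(t)$. Other requests wait. Placing nothing, or placing a service with an empty queue, is called *idling*. Write

$$c_i=1/\lambda_i,\qquad m_i=1/\mu_i,\qquad \rho_i=\lambda_im_i,\qquad c(s)=\sum_ic_is_i,\qquad \omega(s)=\sum_im_is_i.$$

Let $\bar c$, $\bar m$ and $\rho$ be the sums of the $c_i$, $m_i$ and $\rho_i$. For a policy $\pi$ started from the empty state, put $C_T=\mathbb E_\pi\int_0^Tc(S(t))\,dt$. Its latency is $\bar C_\pi=\limsup_T C_T/T$, and the optimal latency is $g=\inf_\pi\bar C_\pi$.

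**Definition 1.** The class $\mathcal I$ consists of the instances with $K=1$ and $\rho\le1/100$ in which every $\lambda_i$ and $\mu_i$ is a ratio of positive integers at most $N^4$.

**Definition 2.** A *polynomial-time policy* is a randomized algorithm that is called at each arrival or departure and returns the next placement.

- A *stationary* one receives the instance and the current state. It runs in time polynomial in $N$ and the total queue length.
- A *learner* receives the instance, the horizon $T$ and the history, with times rounded to polynomially many bits. It runs in time polynomial in $N$, $T$ and the number of past events.

Our lemmas hold for all non-anticipating randomized policies, including those that switch between events. For a function $F$ of the state, define

$$\mathcal AF(s)=\sum_i\lambda_i\big(F(s+e_i)-F(s)\big),\qquad D_aF(s)=\mu_as_a\big(F(s)-F(s-e_a)\big),$$

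with $D_aF=0$ for idling. We need a quantitative form of the dynamic programming equation.

**Lemma 1.** Let $\rho\le1/4$. There is a function $V$ with $V(0)=0$ such that

$$G_a:=c+\mathcal AV-D_aV-g$$

satisfies $\min_aG_a(s)=0$ for all $s$. For $s\ne0$ the minimum is attained without idling. Moreover $g\le3\bar m$, and for all states $s,u$,

$$c_im_i\le V(s+e_i)-V(s)\le2m_i\big(c(s)+c_i+2\bar m\big),\tag{1}$$

$$V(s+u)-V(s)\le2\omega(u)\big(c(s)+\bar c\big).\tag{2}$$

Every policy started empty satisfies, for $T\ge1$,

$$C_T-gT\le\mathbb E\int_0^TG\,dt\le C_T-gT+2\bar c\big(C_T/\sqrt T+\sqrt T\big),\tag{3}$$

where $G$ is evaluated at the current state and action.

We call the expected integral of $G$ over a time interval the *loss* in that interval.

## III. A Hard Family of Instances

We first encode a PSPACE-hard problem in a sequencing game, and then realize the game with services. The proofs are in Appendix A.

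### A. A Sequencing Game

A *stochastic formula* is a CNF formula whose variables are set in order, each either chosen by a player or drawn by a fair coin [7]. Its value is the largest probability of satisfying it. We use the following promise problem. *The first variable is chosen. One of its settings leaves value $1$, and the other leaves value at most $1/100$. Find the good setting.*

This problem is PSPACE-hard. By Shamir's theorem [8], every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/100$, and so does its complement. Let the first variable select one of these two proofs. Express the verifier's final test in CNF, using extra chosen variables at the end. (See [9] for this use of interactive proofs.)

We normalize the formula in two steps.

1. Replace the occurrences of each variable by fresh chosen variables at the end, tied to the original by a cycle of implications, as in [10]. Each literal now occurs at most twice.
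2. If there are now $r_0$ variables, insert $r_0$ unused chosen variables immediately before each random variable.

Let $r$ be the final number of variables. All asymptotics are as $r\to\infty$, and we assume that $r$ is large.

**Jobs.** Let $P=r^5$ and number the literals $1,\dots,2r$. Literal $i$ has two jobs, called *tokens*, of lengths $P-i$ and $P+i$. Each occurrence of the literal is assigned its own token. If a token of length $P+e$ is assigned to clause number $l\ge1$, we add a *partner* job of length $P+5rl-e$.

The set $J$ of jobs has size $n\le8r$. Every length $\ell_j$ is within $22r^2$ of $P$, and no token shares its length with another job.

**Positions.** The *position* is the total length of the completed jobs. Starting at $0$, lay out one stage of length $2P$ for each variable in order, and then one stage of length $2P+5rl$ for each clause $l$. The ends of the stages are *checkpoints*. Each stage also has *midpoints*:

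- In a variable stage they lie at offset $P-i$ for each of the variable's two literals $i$. Landing there sets the variable so that literal $i$ is false.
- In a clause stage their offsets are the lengths of the clause's tokens.

All other integer positions before the last checkpoint are *mines*.

**Dynamics.** Set

$$\alpha=10^{-3},\quad\Lambda=\alpha/10,\quad B=r^2,\quad q=10^4(B+1),\quad p_j=\frac{q\ell_j}{qP+1}=1+O(r^{-3}).$$

The state of the game is $(X,k)$, where $X\subseteq J$ is the set of unfinished jobs and $k$ counts the points of a Poisson process of rate $\Lambda$. The player always works on some $a\in X$ and may switch at any time. That job finishes at rate $1/p_a$. The game ends when $X=\emptyset$.

Cost accrues at rate $f(X,k)$, defined as follows.

- At a mine, $f=1$.
- At a midpoint that sets a *random* variable to $\sigma\in\{0,1\}$, $f=\mathbf 1\{k\not\equiv\sigma \bmod 2\}-\Lambda/(1+2\Lambda)$.
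- Elsewhere, $f=0$.

Let $v(X,k)$ be the minimum expected remaining cost, and let $\nabla$ denote the forward difference in $k$. Then $|v|\le2n$, and for $X\neq\emptyset$,

$$f+\Lambda\nabla v=\max_{a\in X}D_av,\qquad D_av(X,k)=\frac{v(X,k)-v(X\setminus a,k)}{p_a}.\tag{4}$$

Let $a^*$ be the token that, when finished first, gives the first variable its good setting.

**Proposition 1.** We have $f(\emptyset,k)=0$ for all $k$, and $D_{a^*}v(J,0)-D_av(J,0)\ge1/2$ for every job $a\ne a^*$.

### B. Realizing the Game with Services

Write $w=\sum_{j\in X}p_j$ and $\kappa=1999/1998$, and define

$$\theta(w,k)=\frac w2+\frac{w+10k}{2(1-\alpha)}=\kappa w+\frac{10^4k}{1998}.$$

In our instance, the value of slot time will be approximately proportional to $\theta$.

Let $M=1998(qP+1)$. At every integer position, $M\theta$ is an integer congruent to $10^4k$ modulo $q$. For $k\le B$ it therefore determines both $k$ and the position. Let $I$ be its largest value for $k\le B$. In this range we can write $f=\hat f(M\theta)$, where $\hat f:\{0,\dots,I\}\to[-1,1]$ is zero at unused arguments and $\hat f(0)=0$.

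For a price $W$ of slot time, put

$$\varphi_i(s;W)=c_is+\frac{W\rho_i}{s+1}.$$

Intuitively, this is the cost of keeping $s$ requests waiting and serving each further arrival at once. The next proposition lets us combine the minima of these functions into $\hat f$.

**Proposition 2.** Let $\chi_d(x)=\min_{s\in\mathbb Z_{\ge0}}\big[s+\frac{2x}{d(s+1)}\big]$. One can compute in polynomial time weights $8d\le\nu_d\le(8I+4)d$ and a number $\beta$ with $|\beta|\le I^{O(1)}$ such that

$$\sum_{d=1}^{I-1}\nu_d\chi_d(x)=\hat f(x)+\beta x-4Ix^2,\qquad x=0,\dots,I.$$

Let $L=10r^b$ and $\varepsilon=L^{-4}$, where $b$ is a sufficiently large constant integer. We write $O^*(y)$ for a quantity bounded in absolute value by $r^{O(1)}y$, with an exponent independent of $b$. Thus $O^*(1)=o(L)$. Put

$$\Gamma=4IM^2,\qquad Q(w,k)=\beta M\theta(w,k)-\Gamma\theta(w,k)^2.$$

The *core instance* has the following services.

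| Kind | Number | $c_i=1/\lambda_i$ | $m_i=1/\mu_i$ |
|---|---|---|---|
| job $j\in J$ | one each | $\lfloor p_j/\varepsilon-L\Gamma\kappa^2p_j^2\rfloor$ | $p_j$ |
| coin | $5\Lambda/\varepsilon$ | $5/\varepsilon$ | $10$ |
| fast, of type $1\le d<I$ | $\lfloor L\nu_d/\varepsilon^3\rfloor$ | $\varepsilon^3$ | $2M\varepsilon^7/d$ |
| trigger $z$ | one | $4/\varepsilon^2$ | $r^2/\varepsilon$ |

A subscript $F$ restricts a sum to the fast services. Directly from the table,

$$\rho=\alpha+o(1),\qquad\bar c\le5/\varepsilon^2,\qquad\bar m-m_z=(5\alpha+o(1))/\varepsilon,$$

$$\bar c_F=O^*(L),\qquad\rho_F=O^*(L\varepsilon),\qquad\omega_F(s)=O^*(\varepsilon^4)\,c_F(s).$$

In particular $g=O^*(1/\varepsilon)$. There are between $L^{13}$ and $L^{14}$ services, and every rate is a ratio of integers at most $L^{29}$. So the core belongs to $\mathcal I$. By Proposition 2, for $k\le B$,

$$\sum_{i\text{ fast}}\min_s\varphi_i(s;\theta/\varepsilon)=L\big(f+Q(w,k)\big)+O^*(1).\tag{5}$$

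Call a state *ready* if each job queue holds exactly one request and the coin and trigger queues are empty. The fast queues are arbitrary. Let $s^*$ be the ready state with empty fast queues.

**Proposition 3.** At every ready state, $G_a\ge L/4$ for each action $a$ other than placing $a^*$ or a nonempty fast service.

## IV. Limits of Efficient Planning and Learning

### A. Planning

**Theorem 1.** Given an instance in $\mathcal I$ and a state with at most one request per service, it is PSPACE-hard to compute the placement made there by an optimal stationary policy.

**Theorem 2.** Fix $\delta>0$. If a polynomial-time stationary policy has latency at most $1+N^{-\delta}$ times the optimum on every instance in $\mathcal I$, then PSPACE = BPP.

*Proof Sketch:* By Proposition 3, the optimal placement at $s^*$ solves the stochastic formula. An approximate policy could ignore ready states if they were exponentially rare, and the trigger prevents this. While a trigger request is present, slot time is so valuable that one request should be held at every job service and none at the coins. So under any good policy, the trigger's departure usually leaves a ready state. We simulate the policy and observe which job it finishes next. The full proof is in Section V.

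The class PSPACE in Theorem 2 is matched by an upper bound, proved in Appendix C.

**Proposition 4.** On $\mathcal I$, some stationary policy with latency at most $(1+2^{-N})g$ can be computed in space polynomial in $N$ and the total queue length.

**Remark 1.** Unless PSPACE = BPP, Theorem 2 rules out a family of $(1+\eta)$-optimal stationary policies that runs in time polynomial in $N$, $1/\eta$ and the total queue length. It does not rule out polynomial time for each fixed $\eta$. It is also consistent with [3], [4], where the service types are fixed and $K$ grows with $N$.

### B. Learning

We measure regret against the optimal policy by $R(T)=C_T-gT$.

**Theorem 3.** Fix $\delta>0$. If a polynomial-time learner has $R(T)\le\mathrm{poly}(N)\,T^{1-\delta}$ for every instance in $\mathcal I$ and every $T\ge1$, then PSPACE = BPP.

**Remark 2.** The learner is given the true rates, so the obstacle is computational. The regret in [1] is episodic and is measured against the Whittle policy. Theorem 3 shows that, for the underlying continuous-time objective, a guarantee of this form needs a benchmark other than the optimal policy.

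## V. Proofs of Main Results

### A. Preliminary Results

The proofs of the following lemmas are in Appendix B. A *vote for job $a$* is a departure from queue $a$ at a ready state. Each job finishes at rate at most $2$ in such a state. Hence Proposition 3 gives, in any time interval,

$$\mathbb E[\text{number of votes for jobs other than }a^*]\le\frac8L\cdot\text{loss}.\tag{6}$$

**Lemma 2.** Start the core in state $e_z$. If a policy has loss at most $1$ in $[0,\varepsilon^{-2}]$, then with probability at least $1/4$ it votes for $a^*$ in that interval.

For Theorem 2 we pad the core to $N$ services by adding *dummies* with $\lambda=1$ and $\mu=N^4$. The symbols $g$, $V$, $G$ and $\bar c$ continue to refer to the core, for which placing a dummy counts as idling. We add the number of dummy requests to the loss rate. The upper bound in (3) then holds for this loss, with $C_T$ the total cost.

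**Lemma 3.** If $N\ge\varepsilon^{-12}$, the padded instance belongs to $\mathcal I$ and its optimal latency is at most $g+3\varepsilon^5$.

A *round* starts when a trigger request arrives at a completely empty system and no round is in progress. It lasts for time $\varepsilon^{-2}$. Let $U_T$ count the rounds completed by time $T$.

**Lemma 4.** Start the core or the padded instance empty. Suppose that $T\ge10\varepsilon^{-2}$ and that the loss in $[0,T]$ is at most $\varepsilon^4T$. Then the expected empty time is at least $T/2$, and

$$\mathbb EU_T\ge\varepsilon^2T/10,\qquad\mathbb E[\text{number of votes for }a^*]\ge\varepsilon^2T/50.$$

### B. Latency and Regret Analysis

In each proof it suffices to find $a^*$, which identifies the good setting of the first variable.

**Proof of Theorem 1.** By (3), an optimal stationary policy for the core has loss $o(T)$. By Lemma 4, the empty state is positive recurrent. So is $s^*$, because it can be reached from the empty state by arrivals alone. Therefore the action at $s^*$ has $G_a(s^*)=0$. By Proposition 3, this action is $a^*$. ∎

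The next two reductions simulate a policy for a polynomial amount of time. They abort if the number of events exceeds a suitable polynomial, and they sample the rounded history with exponentially small total variation error. This changes their success probability by $o(1)$.

**Proof of Theorem 2.** Pad the core to $N=\varepsilon^{-12\lceil1/\delta\rceil}$ services, a number polynomial in $r$. Since $g\le\varepsilon^{-2}$, Lemma 3 shows that the policy has latency at most $g+\varepsilon^4/2$. By (3), its loss in $[0,T]$ is at most $\varepsilon^4T$ for all sufficiently large $T$.

The policy is stationary, so every round has the same law and the same loss $\ell$. Lemma 4 gives $\ell\,\varepsilon^2T/10\le\varepsilon^4T$, and hence $\ell\le1$. By Lemma 2, a round contains a vote for $a^*$ with probability at least $1/4$. By (6), it contains another vote with probability at most $8/L$.

Simulate twenty independent rounds from $e_z$ and output the first vote seen. The output is $a^*$ with probability at least $2/3$. ∎

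**Proof of Theorem 3.** Use the core. By (3) and the assumed regret bound, there is a horizon $T\ge10\varepsilon^{-2}$, polynomial in $r$, for which the loss is at most $\varepsilon^4T$. By Lemma 4 and (6), a run has at least $\varepsilon^2T/50$ expected votes for $a^*$ and at most $\varepsilon^4T$ expected votes for all other jobs together.

Both counts are dominated by a Poisson variable of mean $2T$, so their variances are at most $6T^2$. Simulate $\varepsilon^{-5}$ independent runs. By Chebyshev's inequality, $a^*$ receives a majority of all votes with probability $1-o(1)$. ∎

## VI. Related Work

**Service Placement.** The model and its single-service threshold analysis are due to [1]. A closely related caching model is studied in [11]. Both works develop and learn index policies, and both rely on the general result [5] for intractability. Our functions $\varphi_i$ use the same idea of pricing slot time, which goes back to Whittle [2]. We know of no published hardness result for the model of [1].

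**Restless Multi-Armed Bandits.** Papadimitriou and Tsitsiklis [5] prove PSPACE-hardness for general restless bandits. Witter and Hellerstein [12] prove PSPACE-hardness of approximation for a cost-minimization variant. Those reductions build the computation into the transitions of the arms. Here every arm is the same birth-and-death queue, up to its two rates. Positive results for many arms are known with finitely many types [3], [4] and, under uniform mixing assumptions, with full heterogeneity [13].

**Stochastic Scheduling.** Games against nature were introduced in [7], which also proves PSPACE-hardness of a scheduling problem with precedence constraints. For independent jobs with two-point distributions on parallel machines, #P-hardness is proved in [14], and for two machines in [15]. Deterministic sequencing with piecewise linear costs is strongly NP-hard [16], and such costs are closely tied to varying machine speed [17]. Our fast services play a role similar to speed control, but they must generate the nonlinear cost from within a model whose costs are linear. The picture of ordering jumps to avoid mines comes from the grasshopper problem of the 2009 International Mathematical Olympiad.

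## VII. Conclusion

We showed that optimal service placement is PSPACE-hard with one slot, light load and polynomially bounded rates. Unless PSPACE = BPP, efficient policies can guarantee neither a factor $1+N^{-\delta}$ in the stationary case nor regret $\mathrm{poly}(N)\,T^{1-\delta}$ against the optimum. Our results leave open whether every fixed accuracy is attainable in polynomial time, and what accuracy is attainable when $K$ is proportional to $N$.

## Appendix

### A. Proofs for Sections II and III

#### 1) Proof of Lemma 1

Let $V_\gamma$ be the optimal cost with discount rate $\gamma>0$. It is finite, the process is non-explosive, and the action set is finite. So it satisfies the discounted optimality equation $\gamma V_\gamma=c+\mathcal AV_\gamma-\max_aD_aV_\gamma$ [18].

Each request has its own delivery clock. Ignoring one request for service $i$ turns a policy for $s+e_i$ into a randomized policy for $s$. Hence $V_\gamma(s+e_i)-V_\gamma(s)\ge c_i/(\mu_i+\gamma)$.

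For the upper bounds, start at $s+u$. Place only services with positive excess $u(t)=S(t)-s$ until the time $\tau$ at which the excess vanishes. Then $V_\gamma(s+u)-V_\gamma(s)\le\mathbb E\int_0^\tau c\,dt$. We use two rules.

*Largest excess first.* The drift of $\omega(u(t))$ is at most $\rho-\max_iu_i(t)\le-\frac12\max_iu_i(t)$. The cost rate is at most $(c(s)+\bar c)\max_iu_i(t)$. This gives (2) for $V_\gamma$.

*Largest $c_i/m_i$ first.* Let $\Psi(u)$ be the sum of $\min(c_im_j,c_jm_i)$ over unordered pairs of excess requests, including each request paired with itself. A departure from the placed service $a$ lowers $\Psi$ by $m_ac(u)$. An arrival at $i$ raises it by at most $m_i(c(u)+c_i)$. The drift of $\Psi$ is thus at most $\bar m-c(u)/2$. For any stopping time $\tau$, this gives

$$\mathbb E\int_0^\tau c(u(t))\,dt\le2\Psi(u(0))+2\bar m\,\mathbb E\tau.\tag{7}$$

For $u(0)=e_i$ we have $\Psi=c_im_i$, and the drift of $\omega$ gives $\mathbb E\tau\le2m_i$. This proves the upper bound in (1) for $V_\gamma$.

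Along a subsequence $\gamma\to0$, the functions $V_\gamma-V_\gamma(0)$ converge to some $V$. Also $\gamma V_\gamma(0)=\mathcal AV_\gamma(0)$ converges to some $\tilde g\le2\bar m+4\rho\bar m\le3\bar m$. The optimality equation and the bounds pass to the limit. Since $D_aV\ge0$, idling is never needed.

With $\tilde g$ in place of $g$, Dynkin's formula gives $\mathbb E\int_0^TG\,dt=C_T-\tilde gT+\mathbb EV(S(T))$. By (2), $0\le V\le2\bar c\,\omega$. Since $\omega\le c$,

$$\mathbb E\omega(S(T))\le\mathbb Ec(S(t))+\rho(T-t)\qquad(t\le T).$$

Averaging over $t\in[T-\sqrt T,T]$ proves (3) for $\tilde g$. It follows that no policy has latency below $\tilde g$, and that a policy with $G=0$ attains it. So $\tilde g=g$. ∎

#### 2) Proof of Proposition 1

Consider an order of the jobs that avoids all mines. Since every length is $P+O(r^2)$, the order alternates between checkpoints and midpoints until it reaches or passes the last checkpoint. Token lengths are unique. So in each variable stage the order uses both tokens of the literal declared false, and in each clause stage it uses a remaining token of that clause. The resulting assignment therefore satisfies the formula.

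Conversely, a satisfying assignment lets the player cross each clause stage with a true literal's token and its partner. Such an assignment exists. Hence the total length is at least the last checkpoint, and $f(\emptyset,k)=0$.

Call a completion a *foul* if it lands on a mine, or sets a random variable to a value different from the current parity of $k$. Under any strategy, the time between completions is $(1+O(r^{-3}))\xi$. Here $\xi$ is the integrated completion rate, a unit exponential independent of the past and of the Poisson process. Since

$$\int_0^\infty e^{-t}\,\frac{1-e^{-2\Lambda t}}2\,dt=\frac\Lambda{1+2\Lambda},$$

the expected cost until the next completion is, up to $O(r^{-3})$:

- $1$ after landing on a mine;
- $1/(1+2\Lambda)$ after any other foul;
- $0$ otherwise.

After $a^*$, the player can avoid all fouls. At the start of each random stage it works on the token that matches the current parity. Elsewhere it follows a strategy that satisfies the formula for all coin outcomes. Thus $v(J\setminus a^*,0)\le o(1)$.

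Any other first job either lands on a mine or selects the bad setting. In the second case, regard each random variable as set to the parity of $k$ at the first completion of its stage, counting two completions per stage. Condition on the history before the $r_0$ unused variables that precede it. Except with probability $O(r_0r^{-3})$, the increment of $k$ equals the Poisson count over a sum of $2r_0+1$ independent unit exponentials. The parity of this count is within $(1+2\Lambda)^{-r_0}$ of uniform.

There are at most $r_0\le r$ random variables, so these errors sum to $o(1)$. Set chosen variables arbitrarily after a foul. Backward induction then shows that the formula is satisfied with probability at most $1/100+o(1)$. Whenever it is not satisfied, a foul has occurred.

In both cases $v(J\setminus a,0)\ge0.9$. The claim follows from $|v|\le2n$ and $p_j=1+O(r^{-3})$. ∎

#### 3) Proof of Proposition 2

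Let $t_s=s(s+1)/2$. The function $\chi_d$ vanishes at $0$ and is piecewise linear. Its slope drops by $1/x$ at each point $x=dt_s$, $s\ge1$. For $1\le x<I$, define recursively

$$\nu_x=x\big(8I-\hat f(x+1)+2\hat f(x)-\hat f(x-1)\big)-\sum_{s\ge2:\ t_s\mid x}\nu_{x/t_s}.$$

Then $\sum_d\nu_d\chi_d$ and $\hat f(x)-4Ix^2$ have the same second differences and both vanish at $0$. So they differ by $\beta x$ for some $\beta$.

We have $\sum_{s=2}^S1/t_s=1-2/(S+1)\le1-2/I$ whenever $t_S<I$. By induction, $\nu_x\le(8I+4)x$ and

$$\nu_x\ge x\big(8I-4-(8I+4)(1-2/I)\big)\ge8x.$$

Evaluating the identity at $x=1$ bounds $\beta$. ∎

#### 4) Proof of Proposition 3

We construct an approximate solution $h$ of the dynamic programming equation and compare it with $V$.

Call a state *clean* if the trigger queue is empty, each job and coin queue holds at most one request, and at most $B$ coins are occupied. Let $X$ be its set of occupied jobs and $k$ its number of occupied coins. Let $\mathcal A^\circ$ be $\mathcal A$ without the arrivals to the trigger, the jobs and the occupied coins.

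*Step 1: The leading term.* Put $g_0=5\alpha/(1-\alpha)$ and

$$h_0=\frac{w^2+\sum_Xp_j^2}4+\frac{(w+10k)^2+\sum_Xp_j^2+100k}{4(1-\alpha)}.$$

Direct calculation gives $w+5k+\Lambda\nabla h_0-g_0=\theta$. It also gives $D_ah_0=\theta$ for an occupied job and $D_ah_0=\theta-w/2$ for an occupied coin.

*Step 2: Cancelling the quadratic.* The map $Y\mapsto Y(\cdot-1)/10-\Lambda Y$ is invertible on quadratic polynomials, since it is triangular with diagonal $1/10-\Lambda$. So there are a quadratic $Y$ and a constant $g_1$ with

$$Y(k-1)/10-\Lambda Y(k)=Q(0,k)-g_1,\qquad Y(-1)=0.$$

Let $H(t,k)$ solve

$$\partial_tH=Q(t,k)-g_1+\Lambda\nabla H,\qquad H(0,k)=\sum_{0\le i<k}Y(i).$$

Because $\nabla$ is nilpotent on cubics in $k$, the solution is a polynomial of bounded degree with coefficients $O^*(1)$.

Let $T_X$ be a sum of independent exponentials with means $p_j$, $j\in X$. Define

$$h_1(X,k)=\mathbb EH(T_X,k),\qquad\Theta=\mathbb EQ(T_X,k)-g_1+\Lambda\nabla h_1.$$

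For an exponential $\xi$ of mean $p$ and a polynomial $F$, we have $\mathbb EF(\xi)-F(0)=p\,\mathbb EF'(\xi)$. Hence $D_ah_1=\Theta$ for every $a\in X$. If $X=\emptyset$, then $\Theta=Y(k-1)/10$. This equals $D_ah_1$ for an occupied coin and vanishes when $k=0$. Finally, the variance of $T_X$ gives

$$\mathbb EQ(T_X,k)=Q(w,k)-\Gamma\kappa^2\sum_Xp_j^2.\tag{8}$$

*Step 3: The fast services.* At price $W=\theta/\varepsilon$, let $R_i$ be the smallest minimizer of $\varphi_i(\cdot;W)$ and let $\varphi_i^*$ be the minimum. Define $\psi_i(0)=0$ and

$$\lambda_i\big(\psi_i(s+1)-\psi_i(s)\big)=\begin{cases}\varphi_i^*-c_is,&s<R_i,\\W\rho_i/(s+1),&s\ge R_i.\end{cases}$$

Each increment $\psi_i(s+1)-\psi_i(s)$ lies in $[0,Wm_i/(s+1)]$. Let $\psi=\sum_{i\text{ fast}}\psi_i(s_i)$. Then $0\le\psi\le W\omega_F=O^*(\varepsilon^3c_F)$, so a job or coin event changes $\psi$ by $O^*(\varepsilon^3c_F)$. For a fast service $a$ we have $D_a\psi\le W$, with equality if $s_a>R_a$.

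The cost $c_F$ plus the drift of $\psi$ due to fast arrivals equals $\sum_i\varphi_i^*+Z$, where

$$Z=\sum_{i\text{ fast}:\ s_i>R_i}\big(\varphi_i(s_i;W)-\varphi_i^*\big).$$

By (5) and the monotonicity of the $\psi_i$,

$$\max\{0,\ c_F-O^*(L)\}\le Z\le\sum_{i\text{ fast}:\ s_i>R_i}c_is_i.\tag{9}$$

*Step 4: Residuals.* Set

$$h=h_0/\varepsilon+L(h_1+v)+\psi,\qquad\hat g=g_0/\varepsilon+Lg_1.$$

We use the same formula for $h$ when $k=B+1$. At a clean state, new coins become occupied at rate $\Lambda-k\varepsilon/5$, and

$$c=(w+5k)/\varepsilon-L\Gamma\kappa^2\sum_Xp_j^2+c_F+O^*(1).$$

Combining (5), (8) and Steps 1–3 gives

$$c+\mathcal A^\circ h-\hat g=\theta/\varepsilon+L(\Theta+f+\Lambda\nabla v)+Z+O^*(1+\varepsilon c_F).$$

Up to $O^*(1+\varepsilon c_F)$, the residual $\hat G_a=c+\mathcal A^\circ h-D_ah-\hat g$ is therefore as follows.

| Action | Residual |
|---|---|
| job $a\in X$ | $Z+L(f+\Lambda\nabla v-D_av)$, which is at least $Z$ by (4) |
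| occupied coin, $X\ne\emptyset$ | $Z+w/(2\varepsilon)+O^*(L)$, which is at least $Z$ |
| occupied coin with $X=\emptyset$, or idling at $s=0$ | $Z$ |
| nonempty fast service | at least $Z-O^*(L)$, and $Z+O^*(L)$ if $s_a>R_a$ |

The function $V$ satisfies a similar equation. The omitted job and coin arrivals have total rate $O^*(\varepsilon)$, and by (1) each raises $V$ by $O^*(1/\varepsilon+c_F)$. By (2), the trigger term is $\lambda_zV(e_z)+O(\omega(s))$. With $\Delta=g-\lambda_zV(e_z)-\hat g$, we obtain

$$(\mathcal A^\circ-D_a)(V-h)=\Delta+G_a-\hat G_a+O^*(1+\varepsilon c_F).\tag{10}$$

*Step 5: Comparison.* Run the chain with generator $\mathcal A^\circ-D_a$ under each of two non-idling policies.

The first policy takes an action with $G_a=0$. By (9), $Z-O^*(\varepsilon c_F)\ge-1$. So the right side of (10) is at most

$$\Delta+C\big(1+Ls_a\mathbf 1\{a\text{ fast}\}\big)$$

for some $C=O^*(1)$.

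The second policy places the longest fast queue with $s_i>R_i$, if there is one. Otherwise it places a job attaining the maximum in (4), or an occupied coin if $X=\emptyset$. By (9), $Z=O^*(L)s_a$ when it places a fast service, and $Z=0$ otherwise. In both cases $c_F\le Z+O^*(L)$. After enlarging $C$, the right side of (10) is at least

$$\Delta-C\big(1+Ls_a\mathbf 1\{a\text{ fast}\}\big).$$

Start at a clean state $s$ with no coin or fast requests. Stop at the first jump time $\tau$ at which the state is $0$ or $k=B+1$. Under both policies, three estimates hold.

- The drift of $\omega_F$ gives $\mathbb E\int_0^\tau S_a\mathbf 1\{a\text{ fast}\}\,dt\le\rho_F\,\mathbb E\tau\le\mathbb E\tau/L$.
- If $s\ne0$, then $\mathbb E\tau\le2\omega(s)\le4n$. If $s=0$, then $\mathbb E\tau$ is finite and at least $1/\sum_i\lambda_i\ge\varepsilon^7$.
- $|\mathbb E(V-h)(S(\tau))|\le\varepsilon^7$.

To prove the third estimate, note that every jump of $\omega$ has size at most $10$ and that $(e-1)\rho<1-1/e$. So $e^{\omega/10}$ is a supermartingale while the system is nonempty. When $k=B+1$ we have $\omega\ge10B$. Since $B=r^2$ and $n\le8r$, it follows that $\mathbb E\omega(S(\tau))\le e^{-r^2/2}$. Finally, $|V-h|\le\varepsilon^{-3}\omega$ at the stopping states. The same supermartingale gives the uniform integrability needed for Dynkin's formula at $\tau$.

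Dynkin's formula for the two policies now yields

$$-(\Delta+2C)\,\mathbb E_1\tau-\varepsilon^7\le V(s)-h(s)\le(2C-\Delta)\,\mathbb E_2\tau+\varepsilon^7.$$

Since $V(0)=h(0)=0$, taking $s=0$ gives $|\Delta|\le2C+1$. Hence $V(s)=h(s)+O^*(1)$ at every clean state without coin or fast requests.

*Step 6: Ready states.* Neither $D_ah_0$ nor $D_ah_1$ depends on the job $a$. So Proposition 1 gives

$$D_{a^*}V(s^*)-D_aV(s^*)\ge L/2-O^*(1)\qquad\text{for each job }a\ne a^*.$$

By (2), adding fast requests to $s^*$ changes each $D_aV$, $a\in J$, by $O^*(\varepsilon^2c_F)$. There are two cases for a job $a\ne a^*$.

- If $c_F\le\varepsilon^{-2}$, then $G_a\ge D_{a^*}V-D_aV\ge L/4$.
- If $c_F>\varepsilon^{-2}$, then $G_a\ge c-g-D_aV\ge c_F-O^*(1/\varepsilon+\varepsilon^2c_F)\ge L$.

For idling, (1) gives $G_a\ge D_{a^*}V\ge c_{a^*}\ge L$. ∎

### B. Proofs of the Lemmas in Section V

#### 1) Proof of Lemma 2

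Modify the policy so that after time $\varepsilon^{-2}$ it takes non-idling actions with $G_a=0$. Its total loss is then at most $1$. Let $\tau$ be the first time the trigger queue changes, and let $\iota$ be the expected idle time before $\tau$. Write $s'$ for $s$ with its trigger coordinate removed.

*Step 1: The price while the trigger is present.* Define $W$ by the linear equation

$$W(1+\rho_z)=c_z-g+\lambda_zV(2e_z)+\sum_{j\in J}\varphi_j(1;W)+\sum_{i\text{ coin}}\varphi_i(0;W).\tag{11}$$

By (2), $\lambda_zV(2e_z)=O^*(1/\varepsilon)$. Hence $\varepsilon^2W=4/(1-\alpha)+o(1)\in[4,4.01]$. At this price, put

$$\Xi(s)=\sum_{i\text{ job or coin}}\big(\varphi_i(s_i)-\varphi_i(s_i^*)\big)+\sum_{i\text{ fast}}\varphi_i(s_i).$$

A job contributes $(s_j-1)\big(c_j-\frac{W\rho_j}{2(s_j+1)}\big)$, where $\varepsilon c_j$ and $\rho_j/\varepsilon$ are both $1+o(1)$. A coin contributes $s_i\big(\frac5\varepsilon-\frac{2\varepsilon W}{s_i+1}\big)$. Therefore

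$$\varepsilon\Xi(s)\ge\frac14\sum_{i\text{ job or coin}}|s_i-s_i^*|+\varepsilon c_F(s),\qquad\omega(s')\le2n+40\varepsilon\Xi(s).\tag{12}$$

*Step 2: An identity for the loss.* Let

$$\tilde\omega(s)=\sum_{i\ne z}m_i\Big(1+\frac12+\dots+\frac1{s_i}\Big)\le\omega(s').$$

Its drift is $\sum_{i\ne z}\rho_i/(s_i+1)$, minus $1$ whenever a nonempty service other than $z$ is placed. The trigger queue first changes by an arrival with probability $\lambda_z\mathbb E\tau$. So the expected time spent on $z$ before $\tau$ is $m_z(1-\lambda_z\mathbb E\tau)$. Adding the three uses of time gives

$$(1+\rho_z)\,\mathbb E\tau=m_z+\iota+\mathbb E\int_0^\tau\sum_{i\ne z}\frac{\rho_i}{S_i+1}\,dt-\mathbb E\tilde\omega(S(\tau)).\tag{13}$$

In particular $\mathbb E\tau\le2(m_z+\iota)$.

The loss before $\tau$ is $\ell=\mathbb E\int_0^\tau(c-g)\,dt+\mathbb EV(S(\tau))-V(e_z)$. By (2),

$$\mathbb EV(S(\tau))=\lambda_zV(2e_z)\,\mathbb E\tau+O\big(\varepsilon^{-2}\,\mathbb E\omega(S'(\tau))\big).$$

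Substituting (11) and (13) gives, with an absolute implied constant,

$$\ell+V(e_z)-Wm_z=\mathbb E\int_0^\tau\Xi\,dt+W\iota+O\big(\varepsilon^{-2}\,\mathbb E\omega(S'(\tau))\big).$$

Let $x=\frac{\varepsilon^2}{r^2}\mathbb E\int_0^\tau\Xi\,dt$. The time $\tau$ occurs at rate at most $\mu_z+\lambda_z\le2\varepsilon/r^2$, so

$$\mathbb E[\varepsilon\Xi(S(\tau))]\le2x.\tag{14}$$

Using (12) and $n\le8r$, we conclude that

$$\frac{\varepsilon^2}{r^2}\big(\ell+V(e_z)-Wm_z\big)=(1+o(1))\,x+\frac{\varepsilon^2W}{r^2}\,\iota+o(1).\tag{15}$$

*Step 3: A reference policy.* Set targets $R_i=1$ for jobs, $R_i=0$ for coins and $R_i=L^2$ for fast services. Among the services above target, place the one with largest $c_i/m_i$. If there is none, place the trigger. This policy has $\iota=0$, so $\mathbb E\tau\le2r^2/\varepsilon$. With $u=(s'-R)^+$,

$$\Xi(s)\le c(u)+\sum_{i\text{ fast}}\varphi_i(R_i)+\sum_{i\ne z:\ s_i<R_i}W\rho_i.$$

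We bound the contribution of each term to $x$.

- Apply (7) to the services other than $z$. The first term contributes at most $20\alpha+o(1)$.
- The second term is $O^*(L^3)=o(1/\varepsilon)$, so it contributes $o(1)$.
- Queue $i$ stays below its target for expected time at most $R_i/\lambda_i$. So the third term has expected integral at most $W\sum_{i\ne z}m_iR_i=O(n/\varepsilon^2)$, and it contributes $o(1)$.

The reference policy thus has $x\le0.02+o(1)$. Its loss is nonnegative, while the given policy has loss at most $1$. Comparing (15) for the two shows that the given policy has $x\le0.025$ and $\iota\le r^2$. Hence it has $\mathbb E\tau\le4r^2/\varepsilon$.

*Step 4: The vote.* With probability $1-o(1)$, the trigger departs at $\tau$ and $\tau\le\varepsilon^{-2}-1$. By (14) and Markov's inequality, $\varepsilon\Xi(S(\tau))<1/4$ with probability at least $0.8$. So by (12), with probability at least $3/4$ the state at $\tau$ is ready, has $c_F\le1/\varepsilon$, and is reached by time $\varepsilon^{-2}-1$.

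On this event, watch the system from $\tau$ for one time unit, stopping early at the first job, coin or trigger event. These events have total rate at most $1.01$. The expected watched time is therefore at least

$$\frac34\cdot\frac{1-e^{-1.01}}{1.01}\ge0.45.$$

Nonempty fast services take at most $O^*(\varepsilon^3)+\rho_F=o(1)$ of this expected time, by the drift of $\omega_F$. The remaining actions other than $a^*$ take at most $4/L$, by Proposition 3. While $a^*$ is placed, it finishes at rate $1+o(1)$. So a vote for $a^*$ occurs with probability at least $0.45-o(1)\ge1/4$. ∎

#### 2) Proof of Lemma 3

The dummies add load at most $N^{-3}$, so the padded instance is in $\mathcal I$. A nonempty core has $c\ge\varepsilon^3$. Hence, by (2),

$$\max_aD_aV=c+\mathcal AV-g\le c+2\rho(c+\bar c)\le\varepsilon^{-5}c.$$

The bound $\max_aD_aV\le\varepsilon^{-5}c$ also holds for the empty core.

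Let $\eta=2\varepsilon^{-5}/N$ and $F=(1+\eta)V+N^{-2}\sum_{i\text{ dummy}}s_i$. Average the cost plus the drift of $F$ over actions, giving weight $N^{-2}$ to each dummy and the remaining weight to an optimal core action. Each dummy contributes

$$s_i+N^{-2}(1-N^2s_i)=N^{-2}.$$

The core contributes at most

$$c+(1+\eta)\big(g-c+\varepsilon^{-5}c/N\big)\le(1+\eta)g.$$

So in every state some action has cost plus drift at most $(1+\eta)g+1/N\le g+3\varepsilon^5$. Since $F\ge0$, the policy that takes these actions has at most this latency. ∎

#### 3) Proof of Lemma 4

The expected time spent on nonempty core services is at most $\rho T\le T/100$. At any other time when the system is nonempty, the loss rate is at least $\varepsilon^3$, either by (1) or because a dummy request is present. Such times have expected total length at most $\varepsilon T$. So the expected empty time in $[0,T-\varepsilon^{-2}]$ is at least $T/2$.

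Rounds start at rate $\varepsilon^2/4$ during empty time outside rounds. Thus

$$\mathbb EU_T\ge\frac{\varepsilon^2}4\Big(\frac T2-\varepsilon^{-2}\,\mathbb EU_T\Big),$$

which gives $\mathbb EU_T\ge\varepsilon^2T/10$.

Condition on the history at the start of a round, and let $\ell$ be the round's conditional loss. By Lemma 2, it contains a vote for $a^*$ with probability at least $(1-\ell)/4$. Summing over rounds, the expected number of such votes is at least $(\mathbb EU_T-\varepsilon^4T)/4\ge\varepsilon^2T/50$. ∎

### C. Proof of Proposition 4

Write $|s|=\sum_is_i$. For a trial value $\gamma$, put $V_\gamma^0=0$ and $V_\gamma^d(0)=0$. For $s\ne0$, define

$$V_\gamma^{d+1}(s)=\min_{a:\,s_a>0}\frac{c(s)-\gamma+\sum_i\lambda_iV_\gamma^d(s+e_i)+\mu_as_aV_\gamma^d(s-e_a)}{\sum_i\lambda_i+\mu_as_a}.$$

For polynomial $d$, depth-first evaluation computes this to polynomially many bits in polynomial space. The function $V$ satisfies the same recursion with $\gamma=g$.

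Let $\zeta=N^{-9}/10$ and let $A_t$ count the arrivals by time $t$. Under a non-idling policy, consider the process $\exp(\omega(S(t))/N^4+\zeta A_t)$. Until the system empties, its drift divided by its value is at most

$$4\rho N^{-4}+4N^5\zeta-N^{-4}/2\le0.$$

Surviving $d$ jumps without emptying requires at least $(d-|s|)/2$ arrivals. This therefore has probability at most $\exp(|s|-\zeta(d-|s|)/2)$. By (2),

$$|V_g^d(s)-V(s)|\le2\bar cN^4(|s|+d)\exp\big(|s|-\zeta(d-|s|)/2\big).$$

So a depth polynomial in $N$ and $|s|$ gives any desired polynomial number of correct bits.

The function $V_\gamma^d(s)$ is nonincreasing in $\gamma$, with Lipschitz constant at most $2\omega(s)$, which bounds the expected emptying time. Hence $\gamma\mapsto\sum_i\lambda_iV_\gamma^d(e_i)-\gamma$ has slope at most $-1$. It is exponentially close to zero at $g$, because $g=\sum_i\lambda_iV(e_i)$. Bisection on $[0,3\bar m]$ therefore finds $g$, and then $V$, to polynomially many bits.

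Choose the action with the largest computed $D_aV(s)$. With enough bits, it has $G_a(s)\le2^{-N}N^{-3}$ in every state. By (3), the latency is at most $g+2^{-N}N^{-3}$. Finally, (1) gives $g\ge\bar m\ge N^{-3}$, which proves the claim. ∎
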